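# The evaluation complexity of complementarity problems with a block-separable nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear complementarity problems whose mapping is the sum of a known continuous $\mu$-strongly monotone part and an unknown monotone $L$-Lipschitz part acting on disjoint blocks of $s$ variables. Only evaluations of the unknown part are counted. Let $s\ge2$ be fixed and $\kappa=L/\mu$. Up to logarithmic factors, a deterministic modulus-based method needs $\kappa^{(s-1)/(s+1)}$ evaluations, and $\kappa^{1/2-1/s}$ if the blocks are gradients. When the known part may be nonlinear, both exponents are optimal, even for randomized methods and in dimension polynomial in $\kappa$. When the known part is affine with at most seven nonzeros per row, we prove weaker polynomial lower bounds for $s\ge4$ ($s\ge5$ for gradients). Thus a known sparsity pattern of bounded degree does not make a polylogarithmic number of evaluations sufficient.

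**Keywords:** Nonlinear complementarity problem; Modulus-based decomposition; Partial separability; Evaluation complexity; Lower bound

## 1. Introduction

We study the nonlinear complementarity problem (NCP)

$$\text{find }x\in\mathbb R^n\quad\text{with}\quad x\ge0,\quad f(x)\ge0,\quad x^Tf(x)=0,\tag{1.1}$$

for mappings of the form

$$f=g+\Phi,\qquad \Phi(x)=(\Phi_1(x_1),\dots,\Phi_r(x_r)),\qquad x_i\in\mathbb R^s,\quad n=rs.\tag{1.2}$$

The mapping $g:\mathbb R^n\to\mathbb R^n$ is known, continuous and $\mu$-strongly monotone. Each $\Phi_i:\mathbb R^s\to\mathbb R^s$ is unknown, monotone and $L$-Lipschitz. We call this *case M*. In *case G* we also assume that $s\ge2$ and that each $\Phi_i$ is the gradient of a convex function. The constants $\mu,L$ are given, and $\kappa=L/\mu\ge2$. The solution $x^*$ exists and is unique [1]. Given $x^0$, we ask how many evaluations of $f$, or equivalently of $\Phi$, are needed to find $x$ with

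$$\|x-x^*\|\le\varepsilon\|x^0-x^*\|.\tag{1.3}$$

All other computation is free.

Bai [2] developed modulus-based matrix splitting methods for linear problems. Xia and Li [3] and Xie, Xu and Zeng [4] extended them to affine mappings plus a diagonal nonlinearity, which corresponds to $s=1$. Zhang and Peng [5] observed that this approach may lose its advantage on more strongly nonlinear problems, and proposed a modulus-based method that uses only function values. Thirteen of their fifteen test mappings have sparse Jacobians, and most of their evaluation counts are small even in very high dimension. This raises the question of how much the local structure of a nonlinearity can help.

Splitting methods solve (1.1)–(1.2) with $O(\kappa\log(1/\varepsilon))$ evaluations [6]. When both parts are gradients, acceleration gives $O(\sqrt\kappa\log(\kappa/\varepsilon))$ [7]. These bounds ignore the blocks. Sparsity has long been used to estimate Jacobians [8,9], and scaling methods exploit scalar separability under linear constraints [10]. The closest earlier result known to us is that of Dong, Jiang, Lee, Padmanabhan and Ye [11]. They minimize a sum of convex functions of few variables with a nearly linear number of successive calls to single summands. Their bound is polynomial in $n$ even if all summands can be evaluated at once.

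The standard lower bounds, from Nemirovski and Yudin [12] to the recent bound of Jang and Ryu [13], hide a chain along unknown directions of $\mathbb R^n$. This destroys separability. Linear examples cannot help either, since a linear $\Phi$ in (1.2) is determined by $s$ evaluations.

In this paper we determine the exponent of $\kappa$ for every fixed block size.

| | Optimal exponent $\theta$ | Lower bound for sparse affine $g$ |
|---|---|---|
| Case M | $\dfrac{s-1}{s+1}$ | $\dfrac{s-3}{s+3}\quad(s\ge4)$ |
| Case G | $\dfrac12-\dfrac1s$ | $\dfrac{s-4}{2s+4}\quad(s\ge5)$ |

Theorem 3.6 gives the upper bound $\kappa^\theta$, up to logarithmic factors, for every $g$. Theorem 4.4 gives a matching lower bound with a nonlinear $g$, and Theorem 4.5 gives the last column. For example, blocks of two variables cost only polylogarithmically many evaluations if they are gradients, but about $\kappa^{1/3}$ in general.

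Several tools are borrowed. The upper bound uses center-of-gravity cuts [14], Dudley's approximation of convex sets from a surrounding sphere [15], and the linearization of monotonicity behind Fitzpatrick's function [16]. The lower bounds use the homogenization of Andersen and Ye [17], pointer chasing [18] and coset coding [19].

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 states what remains open.

## 2. The modulus-based elimination method

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive constants that depend only on $s$ and may change between occurrences. After dividing $f$ by $L$, we have $L=1$ and $\mu=1/\kappa$.

For pairs $p=(x,y)$ and $p'=(x',y')$ put

$$[p,p']=\langle x-x',y-y'\rangle .$$

For measures on pairs put $[\nu,\nu']=\iint[p,p']\,d\nu\,d\nu'$.

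For $u\in\mathbb R^n$ let $x(u)=|u|+u$ and $y(u)=|u|-u-g(x(u))$. The modulus equation of [5] then reads $\Phi(x(u))=y(u)$. The known set

$$\mathcal M=\{(x(u),y(u)):u\in\mathbb R^n\}=\{(x,y):0\le x\perp g(x)+y\ge0\}$$

is closed and contains $p^*=(x^*,\Phi(x^*))$. Complementarity and strong monotonicity give

$$[p,p']\le-\mu\|x-x'\|^2\qquad(p,p'\in\mathcal M).\tag{2.1}$$

Let $D_i$ be the set of points at which $\Phi_i$ has been evaluated, and write $\hat q=(q,\Phi_i(q))$ for $q\in D_i$. A pair in $\mathbb R^s\times\mathbb R^s$ is *consistent* for block $i$ if it lies, together with all these $\hat q$, on the graph of some block mapping allowed in the case considered. The set $\mathcal S$ of *candidates* consists of the $p\in\mathcal M$ all of whose blocks $p_i$ are consistent. It shrinks as evaluations are made.

Put $\lambda=\kappa^{-2/(s+1)}$ in case M and $\lambda=\mu$ in case G, so that $\mu\le\lambda\le1$. Our merit function is

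$$h(z)=\max_{p\in\mathcal S}\sum_iW(p_i,z_i),\qquad W(p_i,q)=\lambda^{-1}[p_i,\hat q]+\|x_i-q\|^2,$$

for $z\in\prod_iD_i$. Both terms of $W$ are nonnegative on consistent pairs.

**Lemma 2.1.** *Once $\Phi(x^0)$ is known, $\mathcal S$ is compact, $h(x^0)\le32\kappa^3\|x^0-x^*\|^2$, and $\|z-x^*\|^2\le h(z)$ for all $z\in\prod_iD_i$.*

**Proof.** The set $\mathcal S$ is closed by the Arzelà–Ascoli theorem. It contains $p^*$, which gives the last claim. Translate $(x^0,\Phi(x^0))$ to the origin. Candidates then satisfy $\langle x,y\rangle\ge0$ and $\|y\|\le\|x\|$. By (2.1), $\mu\|x-x^*\|^2\le2\|x\|\|x^*\|$, whence $\|x\|\le4\kappa\|x^*\|$. Finally, $\sum_iW(p_i,0)\le2\kappa\|x\|^2$. □

The method works in phases, each of which halves $h$. At the start of a phase with current point $z$, we translate $(z,\Phi(z))$ to the origin and scale $x$ and $y$ by a common factor so that $h(z)=1$. This preserves (2.1) and the assumptions on $\Phi$. Every candidate now has $\|y_i\|\le\|x_i\|\le1$. The rest of the description uses these coordinates.

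Fix the parameters

$$k=2s+2,\qquad\eta=\frac1{14k},\qquad\gamma=\frac1{10k^3},\qquad C_0=20^{2k},\qquad\gamma_0=\frac\gamma{3C_0},$$

$$\zeta=\frac\eta{24n\kappa},\qquad\alpha=\frac1{\ln(1/\zeta)},\qquad J=\lceil3k\ln(24s/\zeta^2)\rceil .$$

Lift a block pair $p=(x,y)$ to $\tilde p=(1,x,y,\langle x,y\rangle)\in\mathbb R^k$, and write $\tilde q$ for the lift of $\hat q$. For $\tau=(\tau_0,\tau_1,\tau_2,\tau_3)$ define

$$\beta(\tau,\tau')=\tau_0\tau_3'+\tau_3\tau_0'-\langle\tau_1,\tau_2'\rangle-\langle\tau_2,\tau_1'\rangle .$$

Then $\beta(\tilde p,\tilde p')=[p,p']$ and $|\beta(\tau,\tau')|\le\|\tau\|\|\tau'\|$. Whatever the value of $\Phi_i(q)$ is, we have

$$\beta(\tau,\tilde q)=\frac{\beta(\tau,\tau)}{2\tau_0}\qquad\text{if }q=\tau_1/\tau_0.\tag{2.2}$$

Let $\nu$ be a probability measure on $\mathcal S$ with block marginals $\nu_i$. Define

$$Z_i(\nu)=\Big\{\int a(p)\,\tilde p\,d\nu_i(p):|a|\le1\Big\}+\zeta\mathbb B\subseteq3\mathbb B,\qquad v_i(\nu)=\Big(\frac{\operatorname{vol}Z_i(\nu)}{\operatorname{vol}3\mathbb B}\Big)^{1/(2k)},$$

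$$\sigma_i(\nu)=\zeta+\int W(p,0)\,d\nu_i,\qquad\Psi(\nu)=\sum_i\min_{q\in D_i}\int W(p,q)\,d\nu_i,$$

$$\Theta(\nu)=\Psi(\nu)+\eta\sum_i\sigma_i(\nu)^{1-\alpha}v_i(\nu)^\alpha .$$

The support function of $Z_i(\nu)$ is $\xi\mapsto\int|\langle\xi,\tilde p\rangle|\,d\nu_i+\zeta\|\xi\|$. Hence $Z_i$ is affine and weakly continuous in $\nu$, and $\Theta$ attains its maximum. The term $\Psi$ measures the remaining uncertainty. The second term makes the bodies $Z_i$ of successive maximizers change rarely.

We use two procedures. Each runs on all blocks side by side, because one evaluation of $\Phi$ serves every block.

**Survey.** A *facet* is a facet of a cube $[-\rho,\rho]^s$, where $\rho\in[\zeta^2,1]$ is a power of two.

- In case M, divide each facet into as few equal cubes of side at most $\sqrt\lambda\rho$ as possible, and evaluate $\Phi_i$ at their vertices.
- In case G, take for each facet $S$ a smallest $\kappa^{-1/(2s)}\rho$-net of the concentric sphere of radius $2\sqrt s\rho$ in the affine hull of $S$. For each net point $b$ and each power of two $\ell\in[\zeta^2,2]$, start with $P=S$ and repeat the following step $J$ times. Evaluate $\Phi_i$ at the centroid $q$ of $P$. If $\langle q,\Phi_i(q)\rangle\le\ell$, call $q$ *low* and intersect $P$ with $\{v:\langle v-q,b-q\rangle\ge0\}$. Otherwise intersect $P$ with $\{v:\langle v-q,\Phi_i(q)\rangle\le0\}$.

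**Probe$(Z)$.** Cover $2C_0Z$ by at most $C$ translates $a+\gamma_0Z$. For each of them start with

$$P=(a+2\gamma_0Z)\cap\{\tau:\|\tau_1\|\le\tau_0\},$$

and repeat the following step at most $J$ times, while $\operatorname{vol}P>0$. Let $\tau$ be the centroid of $P$, and evaluate $\Phi_i$ at $q=\tau_1/\tau_0$. If $\beta(\tau,\tau)\ge0$, *mark* $\tau$ and end this run. Otherwise intersect $P$ with $\{\beta(\cdot,\tilde q)\ge0\}$.

**Algorithm 1** (modulus-based elimination).

**s0.** Given $x^0$ and $\varepsilon\in(0,1)$, set $z=x^0$ and evaluate $\Phi(z)$. Let $T=\lceil C_1\kappa^\theta/\alpha\rceil$, with $C_1$ sufficiently large in terms of $s$.

**s1.** If $h(z)=0$, or $\lceil\log_2(32\kappa^3/\varepsilon^2)\rceil$ phases are complete, return $\max(z,0)$ in the original coordinates. Otherwise normalize at $z$.

**s2.** Run Survey on every block.

**s3.** For $t=0,\dots,T$, choose a maximizer $\nu^t$ of $\Theta$ for the current data, and run Probe$(Z_i(\nu^t))$ on every block $i$.

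**s4.** Replace $z$ by a minimizer of $h$ over $\prod_iD_i$, and go to **s1**.

**Remark 2.2.** Steps s3 and s4 involve only known objects, but their arithmetic cost may be very large. We make no claim about running time.

## 3. Convergence analysis

By (2.1), $\sum_i[\nu_i,\nu_i]$ is negative as long as $x$ varies under $\nu$. We show that Survey limits how negative each term can be, and that Probe makes a term essentially nonnegative unless $Z_i$ has just changed. We use the Brunn–Minkowski inequality and John's theorem [20], together with the following result.

**Proposition 3.1** (Grünbaum [14]). *A closed halfspace whose interior does not contain the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Lemma 3.2.** *Survey uses at most $C\kappa^\theta\log^3(n\kappa)$ evaluations. Afterwards, every probability measure $\nu$ on $\mathcal S$ satisfies*

$$[\nu_i,\nu_i]\ge-C\kappa^\theta\mu\,\sigma_i(\nu)\qquad(i\in[r]).$$

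**Proof.** The grids in case M and the nets in case G have at most $C\kappa^\theta$ points. There are $O(\log(n\kappa))$ facets, levels $\ell$ and steps per run. This gives the count.

Fix $i$, write $\sigma=\sigma_i(\nu)$, and let $(\bar x,\bar y)$ be the mean of $\nu_i$. We have

$$\int\langle x,y\rangle d\nu_i\le\lambda\sigma,\qquad\int\|x\|^2d\nu_i\le\sigma,\qquad\zeta^2\le\mu\sigma,\qquad[\nu_i,\nu_i]\ge-2\langle\bar x,\bar y\rangle.\tag{3.1}$$

*Case M.* Here $\kappa^\theta\mu=\lambda$. If $\|\bar x\|_\infty<2\zeta^2$, the claim follows from (3.1). Otherwise $t\bar x$ lies on a facet for some $t\in(1/2,1]$. Choose a probability measure $\pi$ on the evaluated pairs at the vertices of its grid cube, with $x$-mean $t\bar x$. The Lipschitz condition gives $[\pi,\pi]\le s\lambda\|\bar x\|^2$.

Let $\nu'=t\nu_i+(1-t)\delta_0$. Since $\nu'$ and $\pi$ have the same $x$-mean, expansion gives

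$$[\nu',\nu']+[\pi,\pi]=2[\nu',\pi]\ge0.$$

Also $[\nu',\nu']=t^2[\nu_i,\nu_i]+2t(1-t)\int\langle x,y\rangle d\nu_i$. Therefore $[\nu_i,\nu_i]\ge-(2+4s)\lambda\sigma$.

*Case G.* Let $(x,y)$ and $(x',y')$ lie in the support of $\nu_i$. Their consistency is witnessed by the gradients of convex functions $\phi,\phi'\ge0$ that vanish at $0$. We claim that

$$\langle x,y'\rangle\le C\big(\langle x,y\rangle+\langle x',y'\rangle+\kappa^{-1/s}\|x\|\|y'\|+\zeta^2\big).\tag{3.2}$$

This is clear if $\|x\|_\infty<4\zeta^2$. Otherwise $a=tx$ lies on a facet $S$ for some $t\in(1/4,1/2]$. Take the least level $\ell\ge2\langle x,y\rangle$. Then $\phi(x)\le\ell/2$ and $\ell\le4\langle x,y\rangle+2\zeta^2$.

Consider the run for $S$, $\ell$ and any net point $b$. If $q$ is not low, then $\langle x-q,\Phi_i(q)\rangle\le\phi(x)\le\ell/2$ and $\langle q,\Phi_i(q)\rangle>\ell$. It follows that $\langle a-q,\Phi_i(q)\rangle\le-\ell/4$. Since $\|\Phi_i(q)\|\le\sqrt s$, this cut retains the whole set

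$$S'=a+\frac{\zeta^2}{8s}(S-a).$$

By Proposition 3.1, some point of $S'$ is removed within $J$ steps. It is removed at a low point $q$, and hence

$$\|b-q\|\le\|b-a\|+\zeta^2\rho.\tag{3.3}$$

Let $I$ be the convex hull of all low points for $S$ and $\ell$, and put $\Delta=\operatorname{dist}(a,I)$. If $\Delta>0$, let $e$ be the unit vector from the nearest point of $I$ to $a$. The ray from $a$ in direction $e$ meets the sphere at $b^\circ=a+t'e$ with $t'\ge\rho$. For the net point $b$ nearest to $b^\circ$ and all $q\in I$,

$$\|b-q\|\ge\langle e,b-a\rangle+\Delta,\qquad\|b-a\|\le\langle e,b-a\rangle+\frac{\|b-b^\circ\|^2}{2t'} .$$

Together with (3.3) and $\rho\le\|x\|/2$, this gives $\Delta\le\kappa^{-1/s}\|x\|$.

A low point satisfies $\phi'(q)\le\ell$, so convexity gives $\langle q,y'\rangle\le\ell+\langle x',y'\rangle$. This linear inequality extends to $I$, and (3.2) follows.

Finally, $\|y'\|^2\le\langle x',y'\rangle$ by cocoercivity of $\nabla\phi'$. Thus

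$$\kappa^{-1/s}\|x\|\|y'\|\le\kappa^\theta\big(\mu\|x\|^2+\langle x',y'\rangle\big).$$

Integrate (3.2) in both pairs and use (3.1) with $\lambda=\mu$. □

Two symmetric convex bodies $Z,Z'$ are called *comparable* if $Z\subseteq C_0Z'$ and $Z'\subseteq C_0Z$.

**Lemma 3.3.** *Suppose that Probe$(Z)$ has been run on block $i$, where $\zeta\mathbb B\subseteq Z\subseteq3\mathbb B$. Let $\nu$ be a probability measure on the remaining candidates such that $Z'=Z_i(\nu)$ is comparable with $Z$. Put*

$$A_i=\iint|[p,p']|\,d\nu_i\,d\nu_i,\qquad V_i=\int\|x-\bar x\|^2d\nu_i,$$

*where $\bar x$ is the $x$-mean of $\nu_i$. Then*

$$[\nu_i,\nu_i]\ge\tfrac12A_i-3\zeta,\qquad\min_{q\in D_i}\int W(p,q)\,d\nu_i\le\kappa A_i+2V_i+6\kappa\zeta.\tag{3.4}$$

**Proof.** Let $\tau^\circ\in2Z'$ be a nonnegative combination of lifts of points in the support of $\nu_i$. We first show that

$$\text{some marked }\tau\text{ satisfies }\tau-\tau^\circ\in\gamma Z'.\tag{3.5}$$

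Choose a translate $a+\gamma_0Z$ containing $\tau^\circ$, and put $\varrho=\gamma_0\zeta$. The initial set $P$ of its run contains the ball of radius $\varrho/4$ about $\tau^\circ+\frac\varrho2(1,0,0,1)$. Every cut retains this ball, because

$$\beta(\tau^\circ,\tilde q)\ge0,\qquad\beta((1,0,0,1),\tilde q)\ge1,\qquad\|\tilde q\|\le2.$$

By (2.2), every cut removes the centroid. The ball has at least the fraction $(\zeta/24)^k$ of the initial volume, so Proposition 3.1 excludes $J$ cuts. Hence a point is marked. It lies in $\tau^\circ+3\gamma_0Z\subseteq\tau^\circ+\gamma Z'$, which proves (3.5).

Put $A'=A_i+5\zeta$. The definition of $Z'$ gives $|\beta|\le A'$ on $Z'\times Z'$. Let $\|\cdot\|_*$ be the norm with unit ball $Z'$. By John's theorem there is a matrix $U$ with $\mathbb B\subseteq UZ'\subseteq\sqrt k\,\mathbb B$. Consequently

$$\int\|\tilde p\|_*\,d\nu_i\le\sum_{j=1}^k\int|(U\tilde p)_j|\,d\nu_i\le k^{3/2}.$$

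Apply (3.5) to $\tau^\circ=\tilde p/\|\tilde p\|_*+\tilde p'/\|\tilde p'\|_*$. From $\beta(\tau,\tau)\ge0$ we obtain $\beta(\tau^\circ,\tau^\circ)\ge-5\gamma A'$. Since $[p,p]=[p',p']=0$, this says that

$$[p,p']\ge-\tfrac52\gamma A'\|\tilde p\|_*\|\tilde p'\|_* .$$

The negative part of $[p,p']$ therefore has integral at most $A'/4$. Hence $[\nu_i,\nu_i]\ge A_i-A'/2$, which gives the first inequality in (3.4).

Next apply (3.5) to $\tau^\circ=\int\tilde p\,d\nu_i$. The marked point has the form

$$\tau=\int(1+a(p))\,\tilde p\,d\nu_i+e,\qquad|a|\le\gamma,\quad\|e\|\le\gamma\zeta .$$

In particular $\tau_0\ge1-2\gamma$. For $q=\tau_1/\tau_0\in D_i$, consistency and (2.2) give

$$(1-\gamma)\int[p,\hat q]\,d\nu_i-2\gamma\zeta\le\beta(\tau,\tilde q)\le\frac{(1+\gamma)^2A'}{2(1-2\gamma)} .$$

Thus $\int[p,\hat q]\,d\nu_i\le A'$. Moreover,

$$\tau_0(q-\bar x)=\int a(p)(x-\bar x)\,d\nu_i+e_1-e_0\bar x,$$

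so $\|q-\bar x\|^2\le V_i+\zeta$. Since $\lambda^{-1}\le\kappa$, the second inequality follows. □

Let $\mathcal U_t$ be the set of blocks for which $Z_i(\nu^t)$ and $Z_i(\nu^{t+1})$ are not comparable, and let

$$\Sigma_t=\sum_{i\in\mathcal U_t}\sigma_i(\nu^{t+1}).$$

**Lemma 3.4.** *We have $0\le\Theta-\Psi\le6\eta$, and $\sum_{t<T}\Sigma_t\le48/(\eta\alpha)$.*

**Proof.** Put $H_i=\sigma_i^{1-\alpha}v_i^\alpha$. Since $\zeta\le\sigma_i\le2$ and $\zeta\le v_i\le1$, we have $\sigma_i/6\le H_i\le3\sigma_i$. The first claim follows from $\sum_i\sigma_i\le2$.

Let $\bar\nu=(\nu^t+\nu^{t+1})/2$. Write $Z,Z'$ for the bodies of block $i$ at $\nu^t,\nu^{t+1}$, and $v,v',\bar v$ for the values of $v_i$ at $\nu^t,\nu^{t+1},\bar\nu$. As $Z_i(\bar\nu)=(Z+Z')/2$, the Brunn–Minkowski inequality gives $(v+v')/2\le\bar v$.

Suppose that $i\in\mathcal U_t$, say $a\in Z'\setminus C_0Z$. Every chord of $Z$ parallel to $a$ has length at most $2\|a\|/C_0$, and adding the segment from $-a$ to $a$ lengthens it by $2\|a\|$. Hence $\operatorname{vol}(Z+Z')\ge C_0\operatorname{vol}Z$. It follows that $v\le\sqrt2\,\bar v/20$. Since also $v'\le\sqrt2\,\bar v$, we get $(v+v')/2\le\frac34\bar v$.

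By Hölder's inequality, the quantity

$$H_i(\bar\nu)-\tfrac12\big(H_i(\nu^t)+H_i(\nu^{t+1})\big)$$

is always nonnegative. For $i\in\mathcal U_t$ it is at least

$$\big(1-(3/4)^\alpha\big)H_i(\bar\nu)\ge\frac\alpha{48}\sigma_i(\nu^{t+1}).$$

Let $M_t\in[0,2]$ be the maximum of $\Theta$ at step $t$. The function $\Psi$ is concave. New data decrease $\Psi$ and shrink $\mathcal S$, so $\bar\nu$ is feasible at step $t$. Therefore

$$M_t\ge\tfrac12(M_t+M_{t+1})+\frac{\eta\alpha}{48}\Sigma_t .$$

Summing over $t$ completes the proof. □

**Lemma 3.5.** *Each phase reduces $h(z)$ by a factor of at least two.*

**Proof.** By Lemma 3.4 there is $t<T$ with $\Sigma_t\le48/(\eta\alpha T)$. Consider $\nu=\nu^{t+1}$ and the data available when it is chosen. Integration of (2.1) gives $\sum_i[\nu_i,\nu_i]\le-2\mu\sum_iV_i$. Apply Lemma 3.2 on $\mathcal U_t$ and Lemma 3.3 elsewhere. This yields

$$\sum_{i\notin\mathcal U_t}A_i+4\mu\sum_iV_i\le C\kappa^\theta\mu\Sigma_t+6r\zeta .$$

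To bound $\Psi(\nu)$, use $q=0$ on $\mathcal U_t$ and (3.4) elsewhere. For $C_1$ large enough,

$$\Psi(\nu)\le C\kappa^\theta\Sigma_t+12r\kappa\zeta\le\eta .$$

Since $\nu$ maximizes $\Theta$, every probability measure on $\mathcal S$ has $\Psi\le7\eta$.

By the minimax theorem there are probability measures $\pi_i$ on $D_i$ such that

$$\sum_i\int W(p_i,q)\,d\pi_i(q)\le7\eta\qquad\text{for all }p\in\mathcal S.$$

The functions $W(\cdot,q)$ differ from one another by affine functions on $\mathbb R^{2s}$. By Carathéodory's theorem we may therefore assume that each $\pi_i$ has at most $k$ atoms. Let $z_i$ be its heaviest atom. Since $W\ge0$, we obtain $h(z)\le7k\eta=1/2$. Later evaluations can only decrease this value. □

**Theorem 3.6.** *Let $\theta=(s-1)/(s+1)$ in case M and $\theta=1/2-1/s$ in case G. For every known continuous $\mu$-strongly monotone $g$, Algorithm 1 returns a point satisfying (1.3) after at most*

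$$C\,\kappa^\theta\log^3(n\kappa)\log(\kappa/\varepsilon)$$

*evaluations of $\Phi$, where $C$ depends only on $s$.*

**Proof.** The error bound follows from Lemmas 2.1 and 3.5, since projection onto the orthant does not increase the distance to $x^*$. A phase consists of Survey and at most $C(T+1)J\le C\kappa^\theta\log^2(n\kappa)$ further evaluations. □

## 4. Lower bounds

The idea is to store many signs in each block, only one of which can be read per evaluation. The solution follows a path through the blocks, and the signs met at one stage determine which signs matter at the next.

Put

$$(d,\Lambda)=(s-1,\kappa)\ \text{ in case M},\qquad(d,\Lambda)=(s-2,\sqrt\kappa)\ \text{ in case G}.$$

In both cases $\kappa^\theta=\Lambda^{d/(d+2)}$. We assume that $d\ge1$ and that $\kappa$ is large.

**Lemma 4.1.** *Let $0<w\le1/4$ and $\Lambda w^2\ge4$. There is a power of two $B$, with $cw^{-d}\le B\le Cw^{-d}$, and a family of allowed block mappings $\Phi^b$, $b\in\{\pm1\}^B$, with the following properties.*

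*(a) $\Phi^b(0)=0$, and for each fixed $z$ the value $\Phi^b(z)$ depends on at most one entry of $b$.*

*(b) There are pairs $p_{j,\pm}=(x_{j,\pm},y_{j,\pm})$, $j\in[B]$, such that $p_{j,b_j}$ lies on the graph of $\Phi^b$, and*

$$\|x_{j,+}\|\ge1,\qquad\|x_{j,\pm}\|\le2,\qquad\|y_{j,\pm}\|\le2\mu\Lambda,\qquad\langle x_{j,\pm},y_{j,\pm}\rangle\le2\mu .$$

*(c) $[p_{j,+},p_{j,-}]\le-\delta$, where $\delta=c\mu\Lambda w^2$.*

**Proof.** Write $z=(v,\tau)\in\mathbb R^{s-1}\times\mathbb R$ and $K_l=\{z:\|v\|\le l\tau\}$.

*Case M.* Choose $a_1,\dots,a_B$ in the ball of radius $1/2$ in $\mathbb R^{s-1}$, at mutual distances at least $2w$. Fix a unit vector $e$. The mapping

$$F(a)=a+\tfrac12\sum_jb_j\,(w-\|a-a_j\|)_+\,e$$

is monotone, because its second term is $\frac12$-Lipschitz. For $\tau>0$ and $a=v/\tau$, put $G(z)=(\tau F(a),-\langle v,F(a)\rangle)$, as in [17]. Then

$$\langle G(z),z\rangle=0,\qquad\langle G(z)-G(z'),z-z'\rangle=\tau\tau'\langle F(a)-F(a'),a-a'\rangle.\tag{4.1}$$

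Multiply $G$ by $\min\{1,(4-\|a\|)_+\}$ and extend it by zero to $\tau\le0$. The result $G_1$ is $C$-Lipschitz, monotone on $K_3$, and zero outside $K_4$.

The convex function $\phi=\operatorname{dist}(\cdot,K_1)^2+\operatorname{dist}(\cdot,K_2)^2$ has a Lipschitz gradient. On $K_4\setminus K_3$ it equals $\frac12(\|v\|-\tau)^2+\frac15(\|v\|-2\tau)^2$, so its Hessian there is at least $cI$. For a large constant $C_2$, the Jacobian of $G_1+C_2\nabla\phi$ thus has positive semidefinite symmetric part almost everywhere. Hence $\Phi^b=c(G_1+C_2\nabla\phi)$ is monotone, and it is $1$-Lipschitz for small $c$.

Property (a) holds because at most one summand of $F$ is nonzero at any point. Take $x_{j,\pm}=(a_j\mp we/4,1)\in K_1$, and let $y_{j,\pm}$ be the value of $\Phi^b$ there when $b_j=\pm1$. The corresponding value of $F$ is $a_j\pm we/8$. The identities (4.1) are algebraic in the values of $F$, so they give (b) and $[p_{j,+},p_{j,-}]=-cw^2/8$.

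*Case G.* Choose unit vectors $a_1,\dots,a_B\in\mathbb R^{s-1}$ at mutual distances at least $3w$, and put $n_j=(a_j,w^2-1)$. Consider the caps $\{z\in K_1:\langle n_j,z\rangle\ge0\}$. A point $(v,1)$ of cap $j$ satisfies $\|v-a_j\|\le\sqrt2w$, so distinct caps meet only at $0$. Define

$$K^b=\{z\in K_1:\langle n_j,z\rangle\le0\text{ whenever }b_j=-1\},\qquad\Phi^b=\nabla\tfrac12\operatorname{dist}(\cdot,K^b)^2 .$$

The projection of $z$ onto $K_1$ has $\langle n_j,\cdot\rangle>0$ for at most one $j$. If there is no such $j$, or if $b_j=1$, it is also the projection onto $K^b$. Otherwise the projection onto $K_1\cap\{\langle n_j,\cdot\rangle\le0\}$ satisfies this constraint with equality. It then belongs to cap $j$, and hence to $K^b$. This proves (a).

Take $p_{j,+}=((a_j,1),0)$ and $p_{j,-}=(\sqrt\mu\,n_j,\sqrt\mu\,n_j)$. Property (b) holds because $n_j$ lies in the polar cone of $K^b$ when $b_j=-1$. Finally,

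$$[p_{j,+},p_{j,-}]\le-\sqrt\mu\,w^2+2\mu\le-\tfrac12\mu\Lambda w^2 .\qquad\square$$

We make two constructions, I and II, with the following parameters. Construction II requires $d\ge3$.

| | $w$ | $m$ is the least multiple of $20$ above | $k_0$ |
|---|---|---|---|
| I | $\Lambda^{-1/(d+2)}$ | $\kappa^2$ | $m/20$ |
| II | $\Lambda^{-3/(d+4)}$ | $2\Lambda$ | $1$ |

Let $N$ be the largest even integer below $c_1\Lambda w^2$, and put $\varrho=2Nm/(k_0B)$. If $c_1$ is small enough in terms of $s$, then

$$\delta\ge560\mu N,\qquad\varrho\le\frac12\ \text{ in I},\qquad\varrho\le\frac1{20N}\ \text{ in II}.\tag{4.2}$$

*Cells and pointers.* Let $M$ be the power of two with $mB<M\le2mB$. A *cell* is a triple $(t,i,l)\in[N]\times[m]\times\mathbb Z_M$, and $t$ is its *stage*. Each cell has two blocks. The set of *pointers* is $\mathcal P=[B]\times\mathbb Z_M$. At stage $t$, the pointer $(j,a)$ occupies the $m$ cells $(t,i,a+ij)$, $i\in[m]$.

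Each cell is occupied by exactly one pointer for each $j$. Two distinct pointers share at most one cell of a stage, because $(i-i')(j-j')\equiv0\pmod M$ forces $i=i'$ or $j=j'$.

*Codes.* Identify signs with elements of $\mathbb F_2$. There are linear codes $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_2^m$ of dimensions $m/2$ and $3m/5$ such that $\mathcal C_1$ and $\mathcal C_0^\perp$ both have minimum distance greater than $m/20$. Indeed, at most $2^{0.29m}$ nonzero words have weight at most $m/20$. For a random nested pair, each such word lies in $\mathcal C_1\cup\mathcal C_0^\perp$ with probability at most $2\cdot2^{-0.4m}$.

A *path* is a sequence $\omega=(\omega_1,\dots,\omega_N)$ of words from a code $\mathcal C$. The code and the pointers $P_1,\dots,P_N$ of the path are defined as follows.

- In I, let $\mathcal C=\mathcal C_1$ and identify $\mathcal P$ with a vector space over $\mathbb F_2$. Since $N\log_2|\mathcal P|\le m/10$, there is a linear surjection $\pi=(\pi_1,\dots,\pi_N):\mathcal C\to\mathcal P^N$ vanishing on $\mathcal C_0$. Put $P_t=\sum_{t'<t}\pi_t(\omega_{t'})$.
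- In II, take a subset $\mathcal C\subseteq\mathcal C_1$ with a bijection $\pi:\mathcal C\to\mathcal P$. Fix $P_1$ and put $P_{t+1}=\pi(\omega_t)$.

In both constructions, any fewer than $k_0$ entries of a uniform word of $\mathcal C$ are independent of its image under $\pi$. In I this follows from the distance of $\mathcal C_0^\perp$, and in II it is vacuous.

Each path defines a pair $(x^\omega,y^\omega)$. If $P_t=(j,a)$, place $p_{j,\omega_{t,i}}$ and $p_{j,-\omega_{t,i}}$ in the two blocks of its $i$-th cell. All other blocks are zero. Then $\|x^\omega\|^2\le8Nm$.

*The unknown mapping.* Choose independent uniform words $b(t,P)\in\mathcal C$ for all stages and pointers. The first block of cell $(t,i,l)$ carries the mapping of Lemma 4.1 whose $j$-th sign is $b(t,(j,l-ij))_i$. The second block carries the opposite signs. The *true path* is defined recursively by $\omega_t=b(t,P_t)$. It satisfies $\Phi(x^\omega)=y^\omega$.

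**Lemma 4.2.** *Any two distinct paths satisfy $\langle y^\omega,x^{\omega'}-x^\omega\rangle\ge20\mu Nm$.*

**Proof.** Consider a stage at which the pointers agree. A cell contributes $0$ if the signs agree, and $-[p_{j,+},p_{j,-}]\ge\delta$ otherwise. At the first stage where the words differ, the pointers agree and at least $m/20$ signs differ.

At a stage with different pointers, at most one cell is shared. By Lemma 4.1(b), this stage contributes at least $-4\mu m-8\mu\Lambda\ge-8\mu m$. The total is at least $\delta m/20-8\mu Nm$, and (4.2) completes the proof. □

**Lemma 4.3.** *Suppose that a randomized algorithm makes at most $N/100$ evaluations of this random $\Phi$ and returns $z$. For the true path $\omega$,*

$$\Pr\big(\|z-x^\omega\|\le0.3\sqrt{Nm}\big)<\tfrac12 .$$

**Proof.** We may fix the random seed of the algorithm. By Lemma 4.1(a), an evaluation can be answered by reading at most $2mM$ word entries at each stage, at positions determined by the query. Call $(t,P)$ *open* once $k_0$ entries of $b(t,P)$ have been requested, and then reveal the whole word. At each stage the fraction of open pointers never exceeds $\varrho$.

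Conditional on the revealed information, the words remain independent, and $\pi(b(t,P))$ is uniform whenever $(t,P)$ is not open. Let $\ell$ be the first stage whose true pointer is not open, or $N+1$ if there is none. The revealed information determines $\ell$ and the pointers up to that stage.

In I, the later true pointers are conditionally independent and uniform. To see this, fix all words except $\omega_\ell=b(\ell,P_\ell)$. The map from $(\pi_t(\omega_\ell))_{t>\ell}$ to $(P_t)_{t>\ell}$ is then a triangular bijection.

In II, $P_{t+1}$ is conditionally uniform whenever $t\ge\ell$ and $(t,P_t)$ is not open. So the later pointers can be coupled with independent uniform ones, with failure probability at most $N\varrho\le1/20$.

The next query determines which pointers will be open after it. For $\ell$ to increase by more than $j$, the pointers $P_{\ell+1},\dots,P_{\ell+j}$ must all be among them. The conditional expected increase of $\ell$ is therefore at most $1+\sum_{j\ge1}\varrho^j\le2$ in I, and at most $1+N\varrho\le2$ in II. By Markov's inequality, the final value of $\ell$ exceeds $N/2$ with probability at most $1/20$.

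Let $z_Q$ be the restriction of $z$ to the cells of the true path at stages $t>N/2$. The same restriction of $x^\omega$ has norm at least $\sqrt{Nm/2}$. Hence the event in the lemma implies $z\ne0$ and $\|z_Q\|\ge\|z\|/8$.

A uniform pointer occupies a given cell with probability $1/M$. If $\ell\le N/2$, Markov's inequality therefore bounds the conditional probability of this event by $64/M+1/20$. The total probability is at most $1/10+64/M<1/2$. □

**Theorem 4.4.** *Fix $s\ge2$ in case M or $s\ge3$ in case G. For every sufficiently large $\kappa$ there are a dimension $n\le\kappa^C$, a starting point $x^0$, and a known mapping $g$, which is the gradient of a smooth $\mu$-strongly convex function, with the following property. Any randomized algorithm that achieves (1.3) with $\varepsilon=1/10$ and probability at least $1/2$ for every allowed $\Phi$ needs at least $c\kappa^\theta$ evaluations in the worst case.*

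**Proof.** Use construction I, for which $N\ge c\kappa^\theta$. For every path let

$$\psi_\omega(x)=-\langle y^\omega,x-x^\omega\rangle+\tfrac\mu2\|x-x^\omega\|^2 .$$

If $\omega'\ne\omega$, Lemma 4.2 gives $\psi_\omega(x^{\omega'})\le-20\mu Nm+16\mu Nm<0$. Thus $\max_\omega\psi_\omega$ coincides with $\psi_{\omega'}$ near $x^{\omega'}$.

Convolve this maximum with an even smooth probability density of sufficiently small support, and let $g$ be the gradient of the result. Then $g$ is $\mu$-strongly monotone and does not depend on the words $b(t,P)$. Moreover, $g(x^\omega)=-y^\omega$ for every path, so $g+\Phi$ vanishes at the point $x^\omega$ of the true path.

Translate the variables by $x^0=2\cdot\mathbf 1$. The solution of (1.1) is then $x^*=x^0+x^\omega\ge0$. Since $\|x^\omega\|/10<0.3\sqrt{Nm}$, Lemma 4.3 applies. □

**Theorem 4.5.** *Fix $s\ge4$ in case M or $s\ge5$ in case G. Theorem 4.4 also holds with an affine mapping $g(x)=Ax+q$ and with $\theta$ replaced by*

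$$\frac{s-3}{s+3}\ \text{ in case M},\qquad\frac{s-4}{2s+4}\ \text{ in case G}.$$

*The matrix $A$ is symmetric, has at most seven nonzeros per row, and satisfies $\mu I\preceq A\preceq\kappa^CI$.*

**Proof.** Use construction II. Then $N\ge c\Lambda^{(d-2)/(d+4)}$, which gives the stated exponents.

Paths now correspond to walks from the first to the last layer of a known graph of polynomial size. Its vertices are the $(t,P)$, and its arcs correspond to the choices of the next word. The polytope $\operatorname{conv}\{2\cdot\mathbf 1+x^\omega\}$ is the image of the polytope of unit flows under a linear map with coefficients in $[0,4]$.

Write down the flow conservation equations and the equations of this linear map. Replace each occurrence of a flow variable by a new copy, link the copies in a chain, and compute each long sum by successive partial sums. Every equation then contains at most three variables, and every variable occurs in at most three equations. All variables are nonnegative on the polytope.

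Rescale the flow variables, copies and partial sums by a polynomially small factor, so that their joint norm on the polytope is at most $1$. Pad them to full blocks, and put $\Phi_i=0$ on these blocks. We obtain a polytope

$$X=\{x\ge0:Hx=a\}$$

whose vertices $\hat x^\omega$ correspond to the paths.

Let $x^0$ equal $2$ on the original blocks and $0$ on the new ones. Translate $\Phi$ by $x^0$, and put $f_0(x)=\mu(x-x^0)+\Phi(x)$. For the true path $\omega$ and any other path $\omega'$, Lemma 4.2 gives

$$\langle f_0(\hat x^\omega),\hat x^{\omega'}-\hat x^\omega\rangle\ge20\mu Nm-2\mu(8Nm+1)>0 .$$

By linear programming duality there is a multiplier $\xi$ with

$$0\le\hat x^\omega\perp f_0(\hat x^\omega)+H^T\xi\ge0 .$$

We may take $\|\xi\|\le\kappa^C$. Indeed, eliminating all variables except the flows leaves a shortest path problem with polynomially bounded arc lengths. Its distances provide the multipliers of the conservation equations, and the others follow by back substitution along the chains.

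Define

$$g(x)=\mu(x-x^0)+R\,H^T(Hx-a),$$

and let $x^*$ solve (1.1). Add the variational inequalities for $x^*$ and $\hat x^\omega$, and write $e=Hx^*-a$. This gives

$$\mu\|x^*-\hat x^\omega\|^2+R\|e\|^2\le\langle\xi,e\rangle .$$

A fixed $R\le\kappa^C$ therefore ensures $\|x^*-\hat x^\omega\|\le1$ for all choices of the words. The matrix $A=\mu I+RH^TH$ has the stated properties.

If an output $x$ satisfies (1.3) with $\varepsilon=1/10$, then the restriction of $x-x^0$ to the original blocks is within

$$1+\tfrac1{10}\big(\sqrt{8Nm}+2\big)\le0.3\sqrt{Nm}$$

of $x^\omega$. Lemma 4.3 completes the proof. □

**Remark 4.6.** In Theorem 4.5, each component of $f$ depends on at most $s+6$ known variables, and a finite-difference Jacobian costs $s+1$ evaluations. The dimension and the condition number of the whole mapping $f$ are polynomial in $\kappa$. Every method based on function values, including finite-difference Newton methods, therefore needs a number of evaluations that grows like a fixed positive power of both quantities. In case G this already holds for strongly convex minimization over the orthant.

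## 5. Conclusions

For strongly monotone NCPs with an arbitrary known part and an unknown monotone nonlinearity on blocks of fixed size $s\ge2$, the optimal exponent of $\kappa$ in the number of evaluations is $(s-1)/(s+1)$. For gradient blocks it is $1/2-1/s$. The upper and lower bounds match up to logarithmic factors when the dimension is polynomial in $\kappa$ and the accuracy is at least inverse polynomial. As $s$ grows, the exponents approach the classical values $1$ and $1/2$.

Two questions remain open. For affine $g$, Theorems 3.6 and 4.5 leave a gap, and they give no polynomial lower bound for the smallest block sizes. We also do not know whether the optimal evaluation counts can be attained in polynomial time.
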